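\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fr}{\mathrm F}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\bh}{\widehat\beta}
\newcommand{\bt}{\widetilde\beta}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Oblivious Sketches and Minimal Sketch Sizes\\ for Ridge Regression}
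\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of sketched ridge regression depends on the sketching distribution and on the estimator computed from the compressed data. We optimize over both, allowing every linear sketch drawn independently of the data and every measurable estimator. Among data sets with a given Gram matrix and a given residual-weighted Gram matrix, we find the asymptotic minimax error exactly. For least squares, the optimal covariance matrices are the weighted harmonic means of the covariances of uniform sampling and Gaussian projection. To first order, sketch-and-solve reaches only their arithmetic means, whose trace can be larger by a factor arbitrarily close to the number of coefficients. A uniform sample, a CountSketch, and one matrix-weighted Newton step attain the optimum in input-sparsity time, with an error bound of asymptotically exact coverage. This gives the sharp number of rows needed to meet an error tolerance. For least squares with $n$ observations, growing dimension $d$, and $m\gg d\log^2n$ sketch rows, the optimal relative excess residual is $d_*/m$ for an explicit $d_*\leq d$.
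\end{abstract}

\section{Introduction}

Sketching compresses a regression problem with $n$ rows to one with $m\ll n$ rows by multiplying the data by a random matrix. The sketch is \emph{oblivious} if its distribution does not depend on the data. Such sketches can be applied in one pass and added across machines. The usual estimator, \emph{sketch-and-solve}, is the solution of the compressed problem.

\citet{narahara2026} derived the covariance of the leading error term of sketch-and-solve for ridge regression. They showed that Rademacher entries minimize it among sketches with i.i.d.\ standardized entries, and they left the comparison with sparse and structured sketches open. They also selected a sketch size once the type of sketch has been fixed. Their results lead to three questions.
\begin{enumerate}[label=\textbf{Q\arabic*.}]
\item Which sketches minimize this covariance when no independence is imposed on the entries or rows?
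\item What is the smallest possible error when the estimator is also unrestricted?
\item How many rows does the best method need to meet a given tolerance?
\end{enumerate}

The answer is simplest for least squares. Let $x_j$ and $r_j$ be the design rows and residuals, and put
\[
H=\frac1n\sum_jx_jx_j^\top,\qquad U=\Big(\frac1n\sum_jr_j^2\Big)H,\qquad V=\frac1n\sum_jr_j^2x_jx_j^\top .
\]
After scaling by $m$, the error covariance is asymptotically $H^{-1}UH^{-1}$ for Gaussian projection and $H^{-1}VH^{-1}$ for uniform sampling. We show that the optimal covariances are
\[
H^{-1}\{\theta V^{-1}+(1-\theta)U^{-1}\}^{-1}H^{-1},\qquad 0\leq\theta\leq1 .
\]
No sketch and no estimator improves on this family uniformly over the data sets that share these matrices. The contributions are as follows.

\begin{enumerate}
\item \textbf{Optimal sketches for sketch-and-solve.} For every input, the first-order covariance of an isotropic sketch is at least a convex combination of those of uniform sampling and balanced CountSketch (Proposition~\ref{prop:solve}). The bound is exact at finite $n$ and $m$.
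\item \textbf{A lower bound for all sketches and estimators.} One statistic of the row space of the sketch bounds the information that it carries about the ridge solution (Theorem~\ref{thm:lower}). This is the main result.
\item \textbf{A matching method and the minimal sketch size.} A sketch with two blocks attains the bound (Theorem~\ref{thm:upper}). This gives the minimax risk and the minimal sketch size with sharp constants (Corollaries~\ref{cor:minimax} and~\ref{cor:size}).
\item \textbf{Growing dimension.} For least squares, matching upper and lower bounds also hold when $d\to\infty$ and $m\gg d\log^2n$ (Theorem~\ref{thm:growing}).
\end{enumerate}

\section{Related work}

\subsection{Comparisons of sketching distributions}

Limit laws and risk formulas for particular sketches were obtained by \citet{dobriban2019}, \citet{ahfock2021}, and \citet{wang2024}. \citet{lee2022} showed that random projections remove the effect of heteroskedasticity on the covariance, whereas sampling retains it. This is the distinction between $U$ and $V$. \citet{lopes2018} and \citet{narahara2026} estimated the error of a given sketch by the bootstrap. Optimal sampling probabilities, as in \citet{ma2022}, depend on the data and fall outside the oblivious model.

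The closest optimality result is that of \citet{epperly2026}, who proved that a random orthonormal embedding is minimax optimal for least-squares sketch-and-solve. Their worst case ranges over all inputs, and their estimator is fixed. We leave the estimator free and solve the problem separately for each Gram matrix and each $V$. Dense projections are then optimal only on some of these classes.

\subsection{Lower bounds for arbitrary estimators}

\citet{pilanci2016} bounded the error of any estimator based on sketched data, up to constants. \citet{sridhar2020} gave sharper bounds for Gaussian sketches. As in these papers and in \citet{andoni2013}, we pass to a Gaussian experiment determined by the row space of the sketch. The final step of our lower bound is the local asymptotic argument of H\'ajek and Le Cam \citep[Chapter~8]{vaart1998}. The new ingredients are the family of hard inputs and two information inequalities that hold for every row space.

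Our estimator uses classical inverse-variance weighting \citep{graybill1959} and CountSketch \citep{charikar2002,clarkson2013}. Proposition~\ref{prop:solve} rests on the trace inequality behind the bound of \citet{welch1974}.

\subsection{Scope of the theory}

Proposition~\ref{prop:solve} holds for each input but concerns only the leading error term. The other results concern the actual estimators and assume $m/n\to0$. Their lower bounds are minimax over a class of inputs. Some class is needed, since an estimator that always returns one fixed vector is perfect on some inputs. We do not treat $d$ proportional to $m$.

\section{Problem formulation and sketching methods}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_\Fr$ for the Frobenius norm, $\succeq$ for the Loewner order, and $\dto$ for weak convergence.

\subsection{Ridge solution and covariance matrices}

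Let $Z=[X\ y]\in\R^{n\times(d+1)}$ be deterministic, with rows $z_j=(x_j,y_j)$ and Gram matrix $G=Z^\top Z/n\succ0$. Fix $\lambda\geq0$ and put
\[
H=X^\top X/n,\qquad A=(H+\lambda I)^{-1},\qquad \beta=AX^\top y/n .
\]
Thus $\beta$ minimizes $n^{-1}\norm{X\beta-y}^2+\lambda\norm\beta^2$. Define
\[
r_j=y_j-x_j^\top\beta,\qquad \sigma^2=\frac1n\sum_jr_j^2,\qquad c=\lambda\beta=\frac1n\sum_jr_jx_j,\qquad x_j^\perp=x_j-\frac{r_j}{\sigma^2}c .
\]
The vector $x_j^\perp$ is the design row with its regression on the residual removed. It equals $x_j$ when $\lambda=0$. Set
\begin{equation}
U=\sigma^2H-cc^\top=\frac{\sigma^2}n\sum_jx_j^\perp x_j^{\perp\top},\qquad
V=\frac1n\sum_jr_j^2\,x_j^\perp x_j^{\perp\top}.
\end{equation}
The quantities $H,A,\beta,\sigma^2,c,U$ are smooth functions of $G$, and $U\succ0$. We write $G(Z)$, $V(Z)$, and $\beta(Z)$ when the data set varies. For $V\succ0$ and real $m_1\geq0$, $m_2>0$, define
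\begin{equation}
\Omega(m_1,m_2)=A\Big\{(m_1V^{-1}+m_2U^{-1})^{-1}+\frac{2cc^\top}{m_2}\Big\}A,\qquad
\Omega_\theta=\Omega(\theta,1-\theta).
\label{eq:omega}
\end{equation}
The matrix $\Omega(m_1,m_2)$ decreases in both arguments and is homogeneous of degree $-1$. The endpoint $\Omega_0=A(\sigma^2H+cc^\top)A$ is the covariance found by \citet{narahara2026} for Gaussian sketches.

\subsection{Oblivious methods}

An \emph{oblivious method} consists of a random matrix $S\in\R^{m\times n}$, whose law does not depend on $Z$, and an estimator $\bt$. The estimator is any measurable function of $S$, $SZ$, and independent auxiliary randomness. Sketch-and-solve is the case in which $\beta$ is evaluated at the Gram matrix $(SZ)^\top SZ/n$.

Let $p_1,\ldots,p_n$ be the diagonal entries of the orthogonal projection onto the row space of $S$. They lie in $[0,1]$ and sum to at most $m$. The \emph{sampling fraction} of $S$ is
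\begin{equation}
\theta(S)=\frac1m\sum_{j=1}^np_j^2\in[0,1].
\end{equation}
It equals $1$ if $S$ selects $m$ distinct rows of $Z$. It equals $1/k$ if $S$ forms signed sums of $m$ disjoint groups of $k$ rows.

\section{The two-block method and sketch-size selection}

\subsection{Estimator and error bound}

The method spends $m_1$ rows on a uniform sample and $m_2=m-m_1$ rows on a CountSketch. The second block gives a preliminary solution, and the first block corrects it.

\begin{algorithm}[H]
\caption{Two-block sketch with a weighted Newton step}
\label{alg}
\noindent\textbf{Input:} $Z,\lambda,m_1,m_2,\alpha$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Sample $m_1$ rows of $Z$ uniformly with replacement.
\item Give every row of $Z$ an independent uniform sign and an independent uniform bucket in $\{1,\ldots,m_2\}$. Let $S_2Z$ contain the signed bucket sums.
\item Evaluate $\beta,A,\sigma^2,c,U$ at $\widehat G_2=(S_2Z)^\top S_2Z/n$ to obtain $\bh,\widehat A,\widehat\sigma^2,\widehat c,\widehat U$.
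\item For the sampled rows, put $\widehat r_i=y_i-x_i^\top\bh$ and $\widehat x_i^\perp=x_i-\widehat r_i\widehat c/\widehat\sigma^2$. Compute
\[
\widehat\xi=\frac1{m_1}\sum_i\widehat r_i\widehat x_i^\perp,\qquad
\widehat V=\frac1{m_1}\sum_i\widehat r_i^{\,2}\,\widehat x_i^\perp\widehat x_i^{\perp\top},\qquad
\widehat W=m_1\widehat U(m_1\widehat U+m_2\widehat V)^{-1}.
\]
\item Let $\widehat\Omega$ be $\Omega(m_1,m_2)$ evaluated at these estimates.
\end{enumerate}
\noindent\textbf{Output:} $\bt=\bh+\widehat A\widehat W\widehat\xi$ and the $(1-\alpha)$-quantile $\widehat\epsilon$ of $\norm{N(0,\widehat\Omega)}$.
\end{algorithm}

Computing $\bt$ and $\widehat\Omega$ takes one pass over the data and $O(\operatorname{nnz}(Z)+md^2+d^3)$ operations. If a required inverse does not exist, the output may be defined arbitrarily.

\subsection{Choosing the two block sizes}
\label{sec:pilot}

Let $q(\theta)$ be the $(1-\alpha)$-quantile of $\norm{N(0,\Omega_\theta)}$, and put $q_*=\inf_{0\leq\theta<1}q(\theta)$. Fix a tolerance $\tau>0$ and a small $\eta\in(0,1/2)$. Sample $m_0$ pilot rows uniformly with replacement, and let $\widehat q$ be the function $q$ computed from the matrices $G$ and $V$ of this sample. Choose $\widehat\theta$ to minimize $\widehat q$ on $[\eta,1-\eta]$, and set
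\[
\widehat m=\lceil\widehat q(\widehat\theta)^2/\tau^2\rceil,\qquad m_1=\lfloor\widehat\theta\widehat m\rfloor,\qquad m_2=\widehat m-m_1 .
\]
Then run Algorithm~\ref{alg} with fresh randomness.

\section{Optimality theory}

\subsection{First-order covariance of sketch-and-solve}

Reordering the rows of $Z$ or changing their signs does not change the ridge problem. We therefore compare sketches after averaging over these operations. Define
\[
\Omega^{\mathrm{samp}}=A\Big\{\frac1n\sum_jr_j^2x_jx_j^\top-cc^\top\Big\}A,\qquad
\Omega^{\mathrm{Rad}}=A\Big\{\sigma^2H+cc^\top-\frac2{n^2}\sum_jr_j^2x_jx_j^\top\Big\}A .
\]
The second matrix is the Rademacher covariance of \citet{narahara2026}.

\begin{proposition}[Optimal sketches for sketch-and-solve]
\label{prop:solve}
Let $m<n$, $\E S^\top S=I$, and $\E\norm{S^\top S}_\Fr^2<\infty$. Let $\Pi$ be an independent uniform signed permutation matrix, and put $T=\Pi^\top S^\top S\Pi$. There is a $\vartheta\in[0,1]$, depending only on the law of $S$, such that for every $Z$ and $\lambda$ the leading error term satisfies
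\begin{equation}
\operatorname{Cov}\Big\{\frac1nAX^\top(T-I)r\Big\}\succeq\frac{n-m}{m(n-1)}\big\{\vartheta\,\Omega^{\mathrm{samp}}+(1-\vartheta)\,\Omega^{\mathrm{Rad}}\big\}.
\label{eq:arith}
\end{equation}
Equality holds if $SS^\top=(n/m)I$ almost surely. Scaled sampling without replacement attains $\vartheta=1$. When $m$ divides $n$, CountSketch with equal bucket sizes attains $\vartheta=0$, and mixtures of the two attain every $\vartheta$.
\end{proposition}

Appendix~\ref{app:solve} contains the proof. The right side of \eqref{eq:arith} is linear in $\vartheta$, so one of the two endpoint sketches minimizes any given quadratic risk. Rademacher sketches are dominated by the endpoint $\vartheta=0$, by the factor $(n-m)/(n-1)$.

\subsection{Lower bound and attainment}

Until Section~\ref{sec:growing}, $d$ is fixed, $n\to\infty$, $m=m_n\to\infty$, and $m/n\to0$. Fix matrices $G\succ0$ and $V\succ0$, and use them in \eqref{eq:omega}. For $0<\delta<\min\{\lambda_{\min}(G),\lambda_{\min}(V)\}$ and $M<\infty$, let
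\[
\cZ_n(\delta,M)=\Big\{Z:\ \norm{G(Z)-G}\leq\delta,\ \ \norm{V(Z)-V}\leq\delta,\ \ \frac1n\sum_j\norm{z_j}^6\leq M\Big\}.
\]
A \emph{loss} is a Lipschitz function $\ell:\R^d\to[0,1]$ whose sublevel sets are convex and symmetric about zero. Write $\mathcal R(\Sigma)=\E\,\ell(N(0,\Sigma))$.

\begin{theorem}[Lower bound for all oblivious methods]
\label{thm:lower}
For every loss $\ell$ and every $\eta>0$, there is an $M<\infty$ such that the following holds for every $\delta$ and every sequence of oblivious methods $(S,\bt)$:
\[
\liminf_{n\to\infty}\Big[\sup_{Z\in\cZ_n(\delta,M)}\E\,\ell\big(\sqrt m\{\bt-\beta(Z)\}\big)-\E\,\mathcal R\big(\Omega(\theta(S),\,1-\theta(S)+\eta)\big)\Big]\geq-\eta .
\]
\end{theorem}

The proof occupies Appendices~\ref{app:info} and~\ref{app:lower}. The method may be tuned to $G$, $V$, and $\ell$. Nothing is assumed about the entries, scaling, or embedding properties of $S$.

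The hard inputs place the information about the coefficients in a small fraction of the rows. Such a row has noise variance $v$, while a typical row has noise variance close to $1$. If the sketch gives the row leverage $p$, its information is proportional to
\[
\frac p{(1-p)+vp}\ \leq\ p(1-p)+\frac{p^2}v .
\]
The right side sums to at most $m\{1-\theta(S)+\theta(S)/v\}$. Equality in the display holds at $p=1$ and asymptotically as $p\to0$. These two cases correspond to the two blocks of Algorithm~\ref{alg}.

\begin{theorem}[Attainment and coverage]
\label{thm:upper}
Suppose that $G(Z_n)\to G$, $V(Z_n)\to V$, and $n^{-1}\sum_j\norm{z_j}^6$ is bounded. If $m_1/m\to\theta\in(0,1)$, then the output of Algorithm~\ref{alg} satisfies
\[
\sqrt m\{\bt-\beta(Z_n)\}\dto N(0,\Omega_\theta),\qquad
\Pp\{\norm{\bt-\beta(Z_n)}\leq\widehat\epsilon\}\to1-\alpha .
\]
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The algorithm does not need to know $G$ or $V$.

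\begin{corollary}[Minimax risk]
\label{cor:minimax}
For every loss $\ell$,
\[
\lim_{\delta\downarrow0}\ \sup_M\ \liminf_{n\to\infty}\ \inf_{(S,\bt)}\ \sup_{Z\in\cZ_n(\delta,M)}\E\,\ell\big(\sqrt m\{\bt-\beta(Z)\}\big)=\inf_{0\leq\theta<1}\mathcal R(\Omega_\theta).
\]
The same identity holds with $\limsup$ in place of $\liminf$.
\end{corollary}

\begin{remark}[An equal split]
\label{rem:half}
For every $\theta$, we have $\Omega_{1/2}=2\Omega(1,1)\preceq2\Omega_\theta$. The equal split therefore matches the minimax risk with twice as many rows, simultaneously for all $G$, $V$, and $\ell$. No other split has a smaller factor: for $d=1$ and $\lambda=0$, the ratio of $\Omega_\theta$ to its minimum tends to $1/\theta$ as $V/U\to0$ and to $1/(1-\theta)$ as $V/U\to\infty$.
\end{remark}

\subsection{The minimal sketch size}

\begin{corollary}[Necessary and sufficient number of rows]
\label{cor:size}
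Let $\alpha\in(0,1)$, $\tau_n\to0$, and $n\tau_n^2\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\limsup m\tau_n^2<q_*^2$, there is an $M$ such that, for every $\delta$ and every sequence of oblivious methods,
\[
\limsup_{n\to\infty}\ \inf_{Z\in\cZ_n(\delta,M)}\Pp\{\norm{\bt-\beta(Z)}\leq\tau_n\}<1-\alpha .
\]
\item Let $Z_n$ be as in Theorem~\ref{thm:upper}, and let $m_0\to\infty$. The rule in Section~\ref{sec:pilot} satisfies
\[
\Pp\{\norm{\bt-\beta(Z_n)}\leq\tau_n\}\to1-\alpha,\qquad
\widehat m\,\tau_n^2\pto\min_{\eta\leq\theta\leq1-\eta}q(\theta)^2\leq\frac{q_*^2}{1-2\eta}.
\]
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The pilot is negligible if $m_0\tau_n^2\to0$. Thus $q_*^2/\tau^2$ rows are necessary and sufficient to first order.

\subsection{Least squares in growing dimension}
\label{sec:growing}

Let $\lambda=0$, and measure error by the relative excess residual
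\[
\mathcal E=\frac{\norm{X\bt-y}^2-\norm r^2}{\norm r^2}=\frac{(\bt-\beta)^\top H(\bt-\beta)}{\sigma^2}.
\]
For positive numbers $v_1\leq\cdots\leq v_d$, define
\[
d_\theta=\sum_{k=1}^d\frac1{\theta/v_k+1-\theta},\qquad d_*=\min_{0\leq\theta\leq1}d_\theta\leq\min\Big\{d,\sum_kv_k\Big\}.
\]
Call $Z$ \emph{$M$-regular} if $x_j^\top H^{-1}x_j\leq Md$ and $r_j^2\leq M\sigma^2\log n$ for every $j$.

\begin{theorem}[Optimal excess residual]
\label{thm:growing}
Let $d\to\infty$, $m/(d\log^2n)\to\infty$, and $m/n\to0$. Fix $\kappa\geq2$, and let $v_1,\ldots,v_d\in[1/\kappa,\kappa]$, possibly depending on $n$.
\begin{enumerate}[label=(\alph*)]
\item For every $\eta\in(0,1)$ there is an $M$ such that, for every $\delta>0$ and every sequence of oblivious methods,
\[
\limsup_{n\to\infty}\ \inf_Z\ \Pp\{\mathcal E\leq(1-\eta)d_*/m\}\leq\eta .
\]
The infimum is over $M$-regular data sets for which the ordered eigenvalues of $U^{-1}V$ are within $\delta$ of $v_1,\ldots,v_d$.
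\item Let $Z_n$ be $M$-regular for a fixed $M$, and let $v_1,\ldots,v_d$ be the eigenvalues of $U^{-1}V$. Run Algorithm~\ref{alg} with $m_1/m\to\theta\in(0,1)$, taking $S_2$ to have i.i.d.\ $N(0,1/m_2)$ entries. Then $m\mathcal E/d_\theta\pto1$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:growing} contains the proof. The familiar value $d/m$ corresponds to $\theta=0$.

\section{Examples}

We take $\lambda=0$ and write $v_k$ for the eigenvalues of $U^{-1}V$.

\subsection{When are both blocks needed?}

The function $d_\theta$ is convex in $\theta$. Its derivative is $\sum_k(1-1/v_k)$ at $0$ and $\sum_k(v_k^2-v_k)$ at $1$. Hence the optimum is strictly better than both dense projection and uniform sampling exactly when
\[
\frac1d\sum_k\frac1{v_k}>1\qquad\text{and}\qquad\sum_kv_k^2>\sum_kv_k .
\]
If all rows of $X$ have equal leverage, then $\sum_kv_k=d$. By Jensen's inequality, both conditions then hold unless $V=U$.

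\subsection{Groups with unequal noise}

Divide the rows into $d$ groups of equal even size. In group $k$, let $x_j=\sqrt d\,e_k$, and let the residuals take the values $\pm\sigma\sqrt{v_k}$ equally often, where $\sum_kv_k=d$. Then $H=I$, $U=\sigma^2I$, and $V=\sigma^2\diag(v_k)$.

By Proposition~\ref{prop:solve}, sketch-and-solve has first-order mean squared error at least $(1-m/n)(1-2/n)\,d\sigma^2/m$ for every isotropic sketch. The limit law of Algorithm~\ref{alg} gives $d_\theta\sigma^2/m$. If nine tenths of the groups have $v_k=0.1$ and the others have $v_k=9.1$, then $d_{1/2}\approx0.344\,d$. As $v_1\to d$ and the other $v_k$ tend to zero, $d_\theta\to(\theta/d+1-\theta)^{-1}$. The improvement can therefore be arbitrarily close to a factor of $d$.

\section{Discussion}

\subsection{Interpretation of the optimum}

A dense sketch pools the residuals, so every coefficient sees the average noise level. A sample keeps each residual attached to its own design row. It is more accurate in directions with little noise and less accurate in the others. Sketch-and-solve applies the same weights in every direction and obtains an arithmetic mean of the two covariances. The matrix $\widehat W$ weights each direction separately and obtains the harmonic mean. Theorem~\ref{thm:lower} shows that intermediate sparsity, multilevel hashing, and nonlinear decoding cannot improve on this over the whole class.

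\subsection{Scope and possible extensions}

The lower bounds let $M$ depend on $\eta$, and they do not exclude better methods for inputs with further structure. In particular, $G$ and $V$ do not determine the fourth moment of the residual. This is why only the second block reduces the term $2cc^\top/m_2$ in \eqref{eq:omega}. The minimax risk under a prescribed residual kurtosis remains open, as does the regime in which $d/m$ has a positive limit. Theorem~\ref{thm:growing}(b) uses a Gaussian second block, so the input-sparsity claim applies only in fixed dimension. No numerical experiments are reported.

\section{Conclusion}

Given the Gram matrix and its residual-weighted version, the asymptotically optimal oblivious methods for ridge regression form a one-parameter family. Each member combines a uniform sample with a CountSketch. The family attains the minimax risk over all linear sketches and all estimators, provides an error bound from the sketch alone, and determines the least number of rows needed for a prescribed tolerance.

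\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:solve}: first-order covariance}
\label{app:solve}

Put $\bar T=\tr T/n$, $\alpha_1=\E\sum_{j\neq l}T_{jl}^2$, and $\alpha_2=\E\sum_j(T_{jj}-\bar T)^2$. We have
\[
X^\top(T-I)r=\sum_{j<l}T_{jl}(x_jr_l+x_lr_j)+\sum_j(T_{jj}-\bar T)(x_jr_j-c)+n(\bar T-1)c .
\]
The random signs make the terms of the first sum uncorrelated with each other and with the remaining terms. The random permutation makes the second sum uncorrelated with the last term. By exchangeability, for $j\neq l$,
\[
\E T_{jl}^2=\frac{\alpha_1}{n(n-1)},\qquad \E(T_{jj}-\bar T)^2=\frac{\alpha_2}n,\qquad \E(T_{jj}-\bar T)(T_{ll}-\bar T)=-\frac{\alpha_2}{n(n-1)}.
\]
Since $\sum_j(x_jr_j-c)=0$, the covariance in \eqref{eq:arith} equals
\[
\frac{\alpha_1\Omega^{\mathrm{Rad}}+\alpha_2\Omega^{\mathrm{samp}}}{n(n-1)}+\operatorname{Var}(\bar T)\,Acc^\top A .
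\]
Both $\Omega^{\mathrm{Rad}}$ and $\Omega^{\mathrm{samp}}$ are positive semidefinite, being sums of outer products.

The matrix $T$ has rank at most $m$, so $\norm T_\Fr^2\geq(\tr T)^2/m$. Because $\E\bar T=1$,
\[
\alpha_1+\alpha_2=\E\norm T_\Fr^2-n\E\bar T^2\geq\Big(\frac{n^2}m-n\Big)\E\bar T^2\geq\frac{n(n-m)}m .
\]
This proves \eqref{eq:arith} with $\vartheta=\alpha_2/(\alpha_1+\alpha_2)$. If $SS^\top=(n/m)I$, then $\bar T=1$ and both inequalities are equalities. Sampling has $\alpha_1=0$, CountSketch has $\alpha_2=0$, and $(\alpha_1,\alpha_2)$ is linear under mixtures. \qed

\section{Information inequalities for an arbitrary sketch}
\label{app:info}

In this appendix, $S$ is deterministic and has at most $m$ rows, which are orthonormal. Its columns satisfy $\sum_js_js_j^\top=I$ and $\norm{s_j}^2=p_j$. With $\theta=\theta(S)$,
\begin{equation}
\sum_jp_j^2=m\theta,\qquad\sum_jp_j(1-p_j)\leq m(1-\theta).
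\label{eq:lev}
\end{equation}
Fix $v_1,\ldots,v_d\in[1/\kappa,\kappa]$ with $\kappa\geq2$, and let $\bar v$ be their mean. Constants $C$ depend only on $\kappa$.

\paragraph{Random design.}
Take a small $\varepsilon>0$. Take either $b=\pi=0$, or a small $b>0$ and $0<\pi\leq b/2$. Give the rows i.i.d.\ labels $\omega_j$, features $f_j\in\R^d$, and noise variances $D_j$ as follows, with independent uniform signs.
\[
\begin{array}{c|c|c|c}
\omega_j&\text{probability}&f_j&D_j\\\hline
k\in\{1,\ldots,d\}&\varepsilon/d&\pm\sqrt{d/\varepsilon}\,e_k&v_k\\
{*}&\pi&0&b/\pi\\
0&1-\varepsilon-\pi&0&\nu
\end{array}
\qquad\qquad \nu=\frac{1-b-\varepsilon\bar v}{1-\varepsilon-\pi}.
\]
Then $\E f_jf_j^\top=I$, $\E D_j=1$, and $\E D_jf_jf_j^\top=\diag(v_k)$. We take $\varepsilon$ and $b$ so small that $\nu\in[1/2,2]$ and $|\nu-1|\leq C(\varepsilon+b)$. Let $F$ have rows $f_j^\top$, and put
\[
K=\sum_jD_js_js_j^\top,\qquad J=F^\top S^\top K^{-1}SF,\qquad N=\sum_{j:\,1\leq\omega_j\leq d}s_js_j^\top .
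\]
We have $0\preceq N\preceq I$ and $\E N=\varepsilon I$. Let $K_0$ be $K$ with $D_j$ lowered to $\nu$ on the rows labelled $*$. Then $K\succeq K_0\succeq\nu(I-N)+N/\kappa\succeq I/\kappa$. Convexity of $x\mapsto1/x$, applied to the eigenvalues of $N$, gives
\begin{equation}
K^{-1}\preceq K_0^{-1}\preceq I/\nu+\kappa N .
\label{eq:inv}
\end{equation}

\begin{lemma}[Information about the coefficients]
\label{lem:coef}
We have $J\preceq\diag(J_1,\ldots,J_d)+J^\circ$ for random $J_k$ and $J^\circ$ satisfying
\[
\E\Big(\frac{J_k}m-\frac\theta{v_k}-(1-\theta)\Big)_+\leq C\Big(\varepsilon+b+\sqrt{\frac d{\varepsilon m}}\Big),\qquad
\E\norm{J^\circ}_\Fr^2\leq\frac{Cd^2m}{\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
Put $Q=S^\top K_0^{-1}S$. Then $J\preceq F^\top QF=\diag(J_k)+J^\circ$, where
\[
J_k=\frac d\varepsilon\sum_{j:\,\omega_j=k}Q_{jj},\qquad J^\circ=\sum_{j\neq l}Q_{jl}f_jf_l^\top .
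\]
The matrix $Q$ depends only on the labels. It has rank at most $m$ and norm at most $\kappa$. Averaging over the signs gives $\E\norm{J^\circ}_\Fr^2\leq2(d/\varepsilon)^2\kappa^2m$.

Let $K_{(j)}$ and $N_{(j)}$ be $K_0$ and $N$ with $\omega_j$ reset to $0$. They are independent of $\omega_j$. Put $q_j=s_j^\top K_{(j)}^{-1}s_j$. Since $K_{(j)}\succeq\nu s_js_j^\top$, we have $q_j\leq1/\nu$. By \eqref{eq:inv},
\[
q_j\leq p_j/\nu+\kappa\,s_j^\top N_{(j)}s_j,\qquad\E\,s_j^\top N_{(j)}s_j\leq\varepsilon p_j .
\]
If $\omega_j=k$, the Sherman--Morrison formula gives $Q_{jj}=\varphi_k(q_j)$, where $\varphi_k(q)=q/\{1+(v_k-\nu)q\}$. On $[0,1/\nu]$, the derivative of $\varphi_k$ lies between $0$ and $4\kappa^2$. Convexity of $x\mapsto1/x$ also gives
\[
\varphi_k(p_j/\nu)=\frac{p_j}{\nu(1-p_j)+v_kp_j}\leq a_{kj}:=\frac{p_j(1-p_j)}\nu+\frac{p_j^2}{v_k}.
\]
Consequently,
\[
J_k\leq\frac d\varepsilon\sum_j\mathbf1\{\omega_j=k\}a_{kj}+\frac{4\kappa^3d}\varepsilon\sum_j\mathbf1\{\omega_j=k\}\,s_j^\top N_{(j)}s_j .
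\]
By \eqref{eq:lev}, the first term has mean at most $m\{(1-\theta)/\nu+\theta/v_k\}$. Its variance is at most $(d/\varepsilon)\sum_ja_{kj}^2\leq Cdm/\varepsilon$. The second term is nonnegative and has mean at most $4\kappa^3\varepsilon m$. These three bounds prove the claim.
\end{proof}

When $c\neq0$, the ridge solution also depends on the overall residual variance. We hide changes of this variance in the rows labelled $*$. A sketch detects them well only through leverages comparable to $\pi$, so we choose $\pi$ at random among many scales.

\begin{lemma}[Information about the residual variance]
\label{lem:scale}
Let $b>0$ and $0<\gamma\leq1/2$. Draw $l$ uniformly from $\{1,\ldots,L\}$, and then draw the design with $\pi=b\gamma^{2l}$. Put
\[
K'=\frac1\pi\sum_{j:\,\omega_j=*}s_js_j^\top,\qquad\Lambda=K^{-1/2}K'K^{-1/2}.
\]
Then $0\preceq\Lambda\preceq I/b$ and
\[
\E\Big(\frac{\norm\Lambda_\Fr}{\sqrt m}-\sqrt{1-\theta}\Big)_+\leq C\Big(b+\sqrt\varepsilon+\frac{\sqrt\gamma}b+\frac1{\sqrt{Lb}}\Big).
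\]
\end{lemma}

\begin{proof}
The first claim follows from $K\succeq bK'$. Call $j$ low if $p_j\leq\gamma\pi$, high if $p_j>\pi/\gamma$, and intermediate otherwise. Split $K'$ and $\Lambda$ into the three corresponding sums. Each part of $\Lambda$ lies between $0$ and $I/b$.

There are at most $m\gamma/\pi$ high indices, so the expected rank of $\Lambda_{\rm high}$ is at most $\gamma m$. Hence $\E\norm{\Lambda_{\rm high}}_\Fr^2\leq\gamma m/b^2$.

For the intermediate part, $\norm{\Lambda_{\rm int}}_\Fr^2\leq b^{-1}\tr\Lambda_{\rm int}\leq(\kappa/b)\tr K'_{\rm int}$. Given $l$, the last trace has mean $\sum_{j\ \rm int}p_j$. The intervals $(b\gamma^{2l+1},b\gamma^{2l-1}]$ are disjoint. Averaging over $l$ therefore gives $\E\norm{\Lambda_{\rm int}}_\Fr^2\leq\kappa m/(Lb)$.

For the low part, put $P=\sum_{j\ \rm low}s_js_j^\top\preceq I$. Given $l$, this is the mean of $K'_{\rm low}$, and
\[
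\E\big(\norm{K'_{\rm low}-P}_\Fr^2\mid l\big)\leq\frac1\pi\sum_{j\ \rm low}p_j^2\leq\gamma m .
\]
The Frobenius norm is monotone on positive semidefinite matrices. By \eqref{eq:inv},
\[
\norm{K^{-1/2}PK^{-1/2}}_\Fr=\norm{P^{1/2}K^{-1}P^{1/2}}_\Fr\leq\norm P_\Fr/\nu+\kappa\norm N_\Fr .
\]
Thus $\norm{\Lambda_{\rm low}}_\Fr\leq\norm P_\Fr/\nu+\kappa\norm N_\Fr+\kappa\norm{K'_{\rm low}-P}_\Fr$. Here $\E\norm N_\Fr^2\leq\E\tr N\leq\varepsilon m$, and \eqref{eq:lev} gives
\[
\norm P_\Fr^2\leq\sum_{j\ \rm low}p_j\leq\frac{m(1-\theta)}{1-\gamma}.
\]
Adding the three parts completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: the lower bound}
\label{app:lower}

We use the inequality of \citet{anderson1955}. If $Y$ is a centered Gaussian vector and $\ell\geq0$ has convex symmetric sublevel sets, then $\E\ell(Y+x)\geq\E\ell(Y)$ for every $x$. In particular, $\mathcal R$ is increasing in the Loewner order.

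\begin{lemma}[A local Gaussian experiment]
\label{lem:lan}
Fix $b,\rho,R,C_0>0$, a matrix $\Gamma\in\R^{d\times(d+1)}$, and a loss $\ell$. Let $\mu=N(0,\rho^2I_{d+1})$. For $h=(a,t)\in\R^d\times\R$, suppose that we observe
\[
Y\sim N\big(\Phi a/\sqrt m,\ I+t\Lambda/\sqrt m\big)
\]
in dimension at most $m$, where $0\preceq\Lambda\preceq I/b$. Suppose that $\cI=\diag\{\Phi^\top\Phi/m,\ \norm\Lambda_\Fr^2/(2m)\}$ has norm at most $C_0$. As $m\to\infty$, uniformly in $\Phi$, $\Lambda$, and the estimator $T$,
\[
\int_{\norm h\leq R}\E_h\ell(T-\Gamma h)\,\mu(dh)\geq\mathcal R\big(\Gamma(\cI+\rho^{-2}I)^{-1}\Gamma^\top\big)-\mu(\norm h>R)-o(1).
\]
\end{lemma}

\begin{proof}
It suffices to consider sequences along which $\cI\to\cI_\infty$. Put
\[
\Delta=m^{-1/2}\big(\Phi^\top Y,\ (Y^\top\Lambda Y-\tr\Lambda)/2\big).
\]
Diagonalize $\Lambda$, and expand $\log(1+x)$ and $(1+x)^{-1}$ to second order in the Gaussian density. Under $h=0$, the log-likelihood ratio of $h$ to $0$ is
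\[
h^\top\Delta-h^\top\cI h/2+O_p(m^{-1/2}),
\]
uniformly over $\norm h\leq R$. This uses $Y^\top\Lambda^2Y=\tr\Lambda^2+O_p(\sqrt m)$ and $\Phi^\top\Lambda Y=O_p(\sqrt m)$.

The first component of $\Delta$ is Gaussian and depends only on the projection of $Y$ onto the range of $\Phi$. Replacing this projection by an independent copy changes the second component by $O_p(m^{-1/2})$ and makes it independent of the first. Lyapunov's theorem applies to the second component. Hence $\Delta\dto\Delta_\infty\sim N(0,\cI_\infty)$.

The function
\[
\Psi(\Delta,\cI)=\inf_{x\in\R^d}\int_{\norm h\leq R}e^{h^\top\Delta-h^\top\cI h/2}\,\ell(x-\Gamma h)\,\mu(dh)
\]
is continuous and nonnegative. The integrated risk is at least $\E_0\{e^{-o_p(1)}\Psi(\Delta,\cI)\}$. By the portmanteau theorem, its lower limit is at least $\E\Psi(\Delta_\infty,\cI_\infty)$.

Since $\ell\leq1$, extending the integral to all $h$ increases this expectation by at most $\mu(\norm h>R)$. The extended expression is the Bayes risk for an observation from $N(\cI_\infty h,\cI_\infty)$ under the prior $\mu$. The posterior is Gaussian with covariance $(\cI_\infty+\rho^{-2}I)^{-1}$. Anderson's inequality gives the result.
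\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\beta,A,\sigma^2,c,U$ be the values at $G$. Simultaneous diagonalization gives an invertible $B$ and positive $v_k$ such that
\[
U=\sigma^2BB^\top,\qquad V=\sigma^2B\diag(v_k)B^\top .
\]
Choose $\kappa\geq2$ with all $v_k\in[1/\kappa,\kappa]$.

\paragraph{The hard inputs.}
Independently of $S$, draw $l$ and the design as in Lemma~\ref{lem:scale}. For $h=(a,t)$ with $\norm h\leq R$, let $g_j$ be independent standard normal variables, and set
\begin{gather*}
u_j=\frac{f_j^\top a}{\sqrt m}+\Big(D_j+\frac{t\,\mathbf1\{\omega_j=*\}}{\pi\sqrt m}\Big)^{1/2}g_j,\\
x_j=Bf_j+\frac c\sigma u_j,\qquad y_j=x_j^\top\beta+\sigma u_j .
\end{gather*}
Given $l$ and $h$, the rows are i.i.d. At $h=0$, the vector $(f_j,u_j)$ has identity second moment, and $\E u_j^2f_jf_j^\top=\diag(v_k)$. The population versions of $G(Z)$ and $V(Z)$ are then exactly $G$ and $V$.

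Take $M$ larger than $\E\norm{z_j}^6$ at $h=0$ for each of the $L$ values of $l$. The law of large numbers gives $\Pp\{Z\in\cZ_n(\delta,M)\}\to1$, uniformly over $\norm h\leq R$.

Under $h$, we have $\E f_ju_j=a/\sqrt m$ and $\E u_j^2=1+t/\sqrt m+\norm a^2/m$. Hence
\[
\E\,x_j(y_j-x_j^\top\beta)-\lambda\beta=(\sigma Ba+ct)/\sqrt m+O(1/m).
\]
The empirical Gram matrix differs from its mean by $O_p(n^{-1/2})=o_p(m^{-1/2})$. Therefore, uniformly over $\norm h\leq R$,
\[
\sqrt m\{\beta(Z)-\beta\}=\Gamma h+o_p(1),\qquad\Gamma h:=A(\sigma Ba+ct).
\]
Because $\ell$ is bounded and Lipschitz, the supremum in the theorem is at least
\begin{equation}
\int_{\norm h\leq R}\E_h\,\ell\big(\sqrt m(\bt-\beta)-\Gamma h\big)\,\mu(dh)-o(1).
\label{eq:bayes}
\end{equation}

\paragraph{The conditional experiment.}
Condition on $S$, the auxiliary randomness, $l$, the labels, and $F$. Their joint law does not depend on $h$. Replace $S$ by an orthonormal basis of its row space, which loses no information. The estimator is then a function of
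\[
K^{-1/2}Su\sim N\big(K^{-1/2}SFa/\sqrt m,\ I+t\Lambda/\sqrt m\big).
\]
This is the experiment of Lemma~\ref{lem:lan} with $\cI=\diag\{J/m,\ \norm\Lambda_\Fr^2/(2m)\}$.

Choose $\varepsilon$ and $b$ small, and then choose $\gamma$ small and $L$ large. Put $\theta=\theta(S)$. By Lemmas~\ref{lem:coef} and~\ref{lem:scale} and Markov's inequality, these choices can be made so that, for all large $m$ and every $S$,
\[
\frac Jm\preceq\diag\Big(\frac\theta{v_k}+1-\theta+\frac\eta2\Big),\qquad\frac{\norm\Lambda_\Fr^2}m\leq1-\theta+\frac\eta2
\]
with probability at least $1-\eta/2$. The choices, and hence $M$, do not depend on $S$, $n$, or $\delta$.

Take $\rho^{-2}=\eta/4$, and put $\theta'=1-\theta+\eta$. On the preceding event,
\[
\Gamma(\cI+\rho^{-2}I)^{-1}\Gamma^\top\succeq A\Big\{\sigma^2B\diag\Big(\frac1{\theta/v_k+\theta'}\Big)B^\top+\frac{2cc^\top}{\theta'}\Big\}A=\Omega(\theta,\theta').
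\]
Choose $R$ with $\mu(\norm h>R)\leq\eta/2$. Apply Lemma~\ref{lem:lan} on this event, and use $0\leq\ell\leq1$ on its complement. Then \eqref{eq:bayes} is at least $\E\,\mathcal R(\Omega(\theta,\theta'))-\eta-o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: attainment and coverage}
\label{app:upper}

Write $G_n=G(Z_n)$. Let $\widehat G_1$ be the average of $z_iz_i^\top$ over the sampled rows, and put $E_k=\widehat G_k-G_n$ for $k=1,2$. The matrices $E_1$ and $E_2$ are independent.

\paragraph{The CountSketch block.}
Fix a symmetric matrix $C$. Let $G_{[i]}$ be the sum of $z_jz_j^\top$ over bucket $i$, and put $\Delta_i=G_{[i]}-(n/m_2)G_n$. Then
\[
\sum_i\Delta_i=0,\qquad\E\sum_i\norm{\Delta_i}_\Fr^2\leq\sum_j\norm{z_j}^4=O(n).
\]
Given the buckets, $\sqrt{m_2}\tr(CE_2)$ is a sum over $i$ of independent centered quadratic forms in the signs. Its conditional variance is
\[
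\frac{2m_2}{n^2}\Big\{\sum_i\tr(CG_{[i]}CG_{[i]})-\sum_j(z_j^\top Cz_j)^2\Big\}=2\tr(CG_nCG_n)+O_p(m_2/n).
\]
The largest variance of a summand is at most a constant times
\[
\frac1{m_2}+\frac{m_2}{n^2}\sum_i\norm{\Delta_i}_\Fr^2=o_p(1).
\]
By Bonami's inequality, a polynomial $f$ of degree two in independent signs satisfies $\E f^4\leq81(\E f^2)^2$ \citep[Chapter~9]{odonnell2014}. Lyapunov's condition therefore holds in probability. It follows that $\sqrt{m_2}E_2$ converges to the centered Gaussian matrix with the covariance of $zz^\top$ for $z\sim N(0,G)$.

\paragraph{Linearization.}
Let $w=(-\beta,1)$ and $\Xi=[I\ 0]-cw^\top/\sigma^2$, both evaluated at $G_n$. Then $r_j=w^\top z_j$ and $x_j^\perp=\Xi z_j$. Put
\[
\xi_k=\Xi E_kw,\qquad\zeta=w^\top E_2w/\sigma^2 .
\]
For a Gaussian row, $x^\perp$ and $r$ are independent, with covariances $U/\sigma^2$ and $\sigma^2$. Hence $\sqrt{m_2}(\xi_2,\zeta)\dto N(0,\diag\{U,2\})$. The sixth-moment bound and Lyapunov's theorem give $\sqrt{m_1}\xi_1\dto N(0,V)$. The same bound gives a law of large numbers for the sampled fourth moments. Thus $\widehat V\pto V$ and
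\[
\widehat W\pto W=\theta U\{\theta U+(1-\theta)V\}^{-1}.
\]

The normal equations give $\bh-\beta(Z_n)=\widehat A[I\ 0]E_2w=\widehat A(\xi_2+c\zeta)$. Let $\widehat\Xi$ and $\widehat w$ be the values at $\widehat G_2$. Since $\widehat\Xi\widehat G_2\widehat w=0$,
\[
\widehat\xi=\widehat\Xi(\widehat G_1-\widehat G_2)\widehat w=\xi_1-\xi_2+o_p(m^{-1/2}).
\]
Therefore
\[
\bt-\beta(Z_n)=A\{W\xi_1+(I-W)\xi_2+c\zeta\}+o_p(m^{-1/2}).
\]
The three terms in braces are asymptotically independent, and
\[
\frac{WVW^\top}\theta+\frac{(I-W)U(I-W)^\top}{1-\theta}=\{\theta V^{-1}+(1-\theta)U^{-1}\}^{-1}.
\]
This proves the Gaussian limit.

Finally, $m\widehat\Omega\pto\Omega_\theta\succ0$. The distribution function of $\norm{N(0,\Omega_\theta)}$ is continuous and strictly increasing on $(0,\infty)$. Hence $\sqrt m\,\widehat\epsilon\pto q(\theta)$, and Slutsky's theorem gives the coverage. \qed

\section{Proofs of Corollaries~\ref{cor:minimax} and~\ref{cor:size}: minimax risk and sketch size}
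\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
By homogeneity, $\Omega(\theta,1-\theta+\eta)=\Omega_{\theta/(1+\eta)}/(1+\eta)$. Dividing a covariance matrix by $1+\eta$ changes the Gaussian law by at most $C_d\eta$ in total variation. Theorem~\ref{thm:lower} therefore gives the lower bound $\inf_\theta\mathcal R(\Omega_\theta)-(C_d+1)\eta$, with $M$ independent of $\delta$.

For the upper bound, fix $\theta\in(0,1)$. Every sequence $Z_n\in\cZ_n(\delta,M)$ has a subsequence along which $(G(Z_n),V(Z_n))$ converges to a pair within $\delta$ of $(G,V)$. Theorem~\ref{thm:upper} gives the limiting risk along that subsequence, whatever the value of $M$. Let $\delta\downarrow0$, use the continuity of $\Omega_\theta$ in $(G,V,\theta)$, and take the infimum over $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
For (a), choose $\limsup\sqrt m\,\tau_n<s<s'<q_*$. Let $\ell$ be the radial loss that is $0$ up to radius $s$, is $1$ beyond radius $s'$, and is linear in between. The probability $\Pp\{\norm{N(0,\Omega_\theta)}\geq s'\}$ is continuous in $\theta$ and exceeds $\alpha$ on $[0,1)$.

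If $c\neq0$, this probability tends to $1$ as $\theta\uparrow1$. If $c=0$, it extends continuously to $\theta=1$ and still exceeds $\alpha$ there. In both cases, $\inf_\theta\mathcal R(\Omega_\theta)>\alpha$. For large $n$, the probability of missing the tolerance is at least the expected loss. The lower bound in the preceding proof now gives (a).

For (b), the pilot estimates of $G$ and $V$ are consistent, so $\widehat q\to q$ uniformly on $[\eta,1-\eta]$ in probability. This gives the limit of $\widehat m\tau_n^2$, and hence $\widehat m/n\pto0$. Pass to a subsequence along which the convergence is almost sure, and condition on the pilots. Every limit point of $\widehat\theta$ minimizes $q$ on the interval. Theorem~\ref{thm:upper}, applied along further subsequences, shows that the conditional success probability tends to $1-\alpha$. Bounded convergence removes the conditioning. The last inequality in (b) follows from $\Omega_{\eta+(1-2\eta)\theta}\preceq\Omega_\theta/(1-2\eta)$ and Anderson's inequality.
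\end{proof}

\section{Proof of Theorem~\ref{thm:growing}: growing dimension}
\label{app:growing}

Put $i_k=\theta/v_k+1-\theta$. For every $\theta\in[0,1]$, we have $i_k\in[1/\kappa,\kappa]$. In particular, $d/\kappa\leq d_*\leq d$.

\paragraph{Lower bound.}
Use the design of Appendix~\ref{app:info} with $b=\pi=0$. Set
\[
x_j=f_j,\qquad y_j=f_j^\top a+\sqrt{D_j}\,g_j,\qquad a\sim N(0,\rho^2I/m).
\]
The matrices $H$ and $V$ are diagonal. Since $n\gg d\log n$, binomial tail bounds show that each label $k$ occurs $(1+o_p(1))\varepsilon n/d$ times, uniformly in $k$. Given the design, the residual sum of squares in group $k$ is $v_k$ times a chi-squared variable with one degree of freedom fewer than the group size. Chi-squared tail bounds then give
\[
\norm{H-I}\pto0,\qquad\sigma^2\pto1,\qquad\max_k|V_{kk}-v_k|\pto0 .
\]
Each residual is conditionally Gaussian with variance at most $\kappa$. Thus $Z$ belongs to the class in (a) with probability tending to one, for some $M=M(\varepsilon,\kappa)$. Also, $\norm{\beta(Z)-a}^2=O_p(d/n)=o_p(d/m)$. It therefore suffices to show that
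\[
\limsup_{n\to\infty}\Pp\{m\norm{\bt-a}^2\leq(1-\eta/2)d_*\}\leq\eta .
\]

Condition on $S$ and the design, orthonormalize $S$, and put $\theta=\theta(S)$. Given $Sy$, the vector $\sqrt m\,a$ is Gaussian with covariance $\Sigma=(J/m+\rho^{-2}I)^{-1}$. By Anderson's inequality, the conditional probability of the event above is at most
\[
\Pp\{\norm{N(0,\Sigma)}^2\leq(1-\eta/2)d_*\}.
\]
The squared norm has variance at most $2d\rho^4$. By convexity of $x\mapsto1/x$, its mean satisfies
\[
\tr\Sigma\geq\sum_k\frac1{J_{kk}/m+\rho^{-2}}\geq d_\theta-\kappa^2\sum_k\{\rho^{-2}+(J_{kk}/m-i_k)_+\}.
\]
Lemma~\ref{lem:coef} and the bound $\sum_k|J^\circ_{kk}|\leq\sqrt d\,\norm{J^\circ}_\Fr$ give
\[
\E\sum_k(J_{kk}/m-i_k)_+\leq Cd\big(\varepsilon+\varepsilon^{-1}\sqrt{d/m}\big).
\]
Choose $\rho$ large and $\varepsilon$ small in terms of $\eta$ and $\kappa$. By Markov's inequality, $\tr\Sigma\geq(1-\eta/4)d_*$ with probability at least $1-\eta$ for large $n$. On this event, Chebyshev's inequality bounds the conditional probability by $O(1/d)$. This proves (a).

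\paragraph{Upper bound.}
The algorithm is equivariant under invertible changes of the design coordinates and rescaling of $y$. We may therefore assume $H=I$ and $\sigma^2=1$. Let $\widehat H_1$ and $\widehat H_2$ be the design Gram matrices of the two blocks.

Because $S_2$ is Gaussian and $X^\top r=0$, the variables $S_2X$ and $S_2r$ are independent. Hence
\[
\bh-\beta=\widehat H_2^{-1/2}g/\sqrt{m_2},
\]
where $g\sim N(0,I_d)$ is independent of $\widehat H_2$ and of the sample. Moreover, $m_2\widehat\sigma^2\sim\chi^2_{m_2-d}$, and the Wishart matrix $\widehat H_2$ satisfies $\norm{\widehat H_2-I}=O_p(\sqrt{d/m})$.

The matrix Bernstein inequality \citep[Chapter~6]{tropp2015} gives the following bound. Suppose that $m_1$ i.i.d.\ positive semidefinite $d\times d$ matrices have norm at most $L$ and a mean of norm at most $\kappa$. Then the expected operator-norm error of their average is
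\[
O\big(\sqrt{\kappa L\log(2d)/m_1}+L\log(2d)/m_1\big).
\]
With $L=M^2d\log n$, this shows that $\widehat H_1\to I$ and $m_1^{-1}\sum_ir_i^2x_ix_i^\top\to V$ in operator norm, in probability.

Gaussian tails give $e:=\max_i|x_i^\top(\bh-\beta)|=O_p(\sqrt{d\log m/m})=o_p(1)$, where $i$ ranges over the sample. Since $|\widehat r_i^{\,2}-r_i^2|\leq e(r_i^2+1)+e^2$, we obtain $\norm{\widehat V-V}\pto0$. Thus $\norm{\widehat W-W}\pto0$, where $W=\theta\{\theta I+(1-\theta)V\}^{-1}$.

Put $\xi_1=m_1^{-1}\sum_ir_ix_i$, which has mean zero and covariance $V/m_1$. Then $\widehat\xi=\xi_1-\widehat H_1(\bh-\beta)$, and so
\[
\bt-\beta=W\xi_1+(I-W)g/\sqrt{m_2}+o_p(\sqrt{d/m}).
\]
The squared norm of the sum of the first two terms has mean
\[
\frac{\tr(WVW)}{m_1}+\frac{\tr\{(I-W)^2\}}{m_2}=(1+o(1))\frac{d_\theta}m .
\]
To bound its variance, expand the square. The terms involving $g$ and the products of distinct sampled rows contribute $O(d/m^2)$. The remaining terms contribute $O(m^{-3}\E\norm{r_ix_i}^4)=O(d^2\log n/m^3)$. Both are $o(d_\theta^2/m^2)$, so Chebyshev's inequality proves (b). \qed

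\end{document}
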